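# A finite-population correction for every confidence sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drawing $t$ of $N$ objects without replacement (WoR) estimates a mean about as accurately as $tN/(N-t)$ independent draws. Finite-sample methods that achieve this gain have been designed one parameter at a time. We show that the gain can be built into the data. We construct an online algorithm that reads a WoR sample from any categorical population and writes a sequence within total variation $\varepsilon$ of an i.i.d. sample from it. After $t$ inputs it has written $(1-\delta)tN/(N-t)$ outputs, as long as each of the $K$ categories is expected to have at least a large multiple of $\log K$ members unseen. Every i.i.d. confidence sequence, for every parameter, therefore yields a WoR confidence sequence with the full correction. A reverse algorithm shows that no procedure can gain more when all categories are well represented, and we prove that the order $\log K$ is necessary in both directions. For arbitrary bounded real-valued populations, we attain the same speed with each output located in a short range of ranks.

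## 1 Introduction

A confidence sequence (CS) is a sequence of sets that contain a parameter at all times simultaneously, with high probability [1]. Most CSs assume independent data. Surveys, audits and evaluations on a fixed test set instead sample WoR, which is more informative. Up to a factor $N/(N-1)$, the average of $t$ WoR draws has the same variance as the average of

$$\tau(t):=\frac{tN}{N-t}$$

independent draws. This is the classical finite-population correction. One would like a single device that lets an analyst:

(a) use any CS designed for i.i.d. data, without modifying it;

(b) retain a finite-sample coverage guarantee for every population;

(c) obtain after $t$ draws the precision that the CS would have after $\tau(t)$ independent draws.

Properties (a) and (b) are easy to arrange, by reinserting at random the repeats that sampling with replacement would have produced. By the time the $t$-th distinct object appears, this generates on average

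$$\sum_{i=1}^t\frac{N}{N-i+1}=t+A_t\approx N\log\frac{N}{N-t}\tag{1.1}$$

independent draws. Here $A_t$ is the "advantage" term in the bounds of Waudby-Smith and Ramdas [2]. This falls well short of (c). At $t=0.9N$, it gives $2.3N$ draws, whereas $\tau(t)=9N$. Moreover, $9N$ draws with replacement would reach almost every object, including the tenth of the population that we have not seen.

This paper shows that (a), (b) and (c) can nevertheless be achieved together. When categories are large enough, WoR sampling and i.i.d. sampling can each be simulated from the other, online and without knowledge of the population. The only change is that time $t$ becomes time $(1\pm\delta)\tau(t)$.

Earlier finite-sample corrections treat particular parameters. They include the inequalities of Serfling [3] and Bardenet and Maillard [4], and the prior-posterior-ratio and exponential CSs of [2]. More recent are betting methods [5, 6], intervals based on rate functions [7] or spacings [8], and Gaussian-efficient betting [9]. These concern means or category counts.

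Earlier general comparisons keep the sample size unchanged, so they give no correction. This is true of Hoeffding's convex ordering [10], the divergence bounds in [11, 12, 13], and the simulation of multinomial by hypergeometric sampling discussed in [14]. Ouimet's comparison of hypergeometric and normal experiments [15] assumes $N\ge t^3/(K-1)^2$.

For fixed $K$, the limiting form of our result is suggested by the finite-population central limit theorem [16] and Doob's time change of the Brownian bridge [17]. However, the Gaussian approximations of experiments in [15, 18] require $K$ to be below the square root of the sample size. We avoid Gaussian approximation, and allow any $K=o(N/\log N)$ when the categories have comparable sizes.

Two other ideas inform the construction. Producing more observations than one receives is the goal of sample amplification [19], which studies i.i.d. inputs. Finding a signed kernel between two models and then discarding its negative part follows the approach of Lou, Bresler and Pananjady [20].

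**Outline.** Section 2 gives both conversions for categorical data and identifies their limits. Section 3 treats bounded real values. Section 4 draws consequences for sequential tests. Proofs are in Appendix A.

### 1.1 Notation, converters and the sampling model

The population $x_1,\dots,x_N$ is nonrandom, and $P:=N^{-1}\sum_i\delta_{x_i}$ is its distribution. We observe its values in a uniformly random order $X_1,\dots,X_N$. We reserve $Z_1,Z_2,\dots$ for an i.i.d. sequence with law $P$, and write $a_1^t:=(a_1,\dots,a_t)$.

An *i.i.d. $(1-\alpha)$-CS* for a parameter $\theta$ consists of sets $C_n(Z_1^n)$ satisfying

$$\Pr\big(\forall n,\ \theta(P)\in C_n(Z_1^n)\big)\ge1-\alpha .$$

The parameter is arbitrary, and $C_0$ is its whole range.

A *converter* is a randomized algorithm that reads one sequence and irrevocably writes another. It knows $N$, the set of possible values and its tuning parameters, but not the population. We let $n_t$ be the number of outputs written after reading $X_1^t$.

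Distances between laws are in total variation. The letter $C$ without a subscript denotes a universal constant whose value may change.

## 2 Categorical populations

Suppose the values lie in $K\ge2$ categories, with unknown counts $N_1,\dots,N_K$. Let $N_{\min}$ be the smallest count.

### 2.1 The Poisson amplifier

Consider a category with $a$ members seen and $z$ unseen. A short further stretch of sampling, with repeats reinserted, gives a $\mathrm{Poi}(hz)$ count. A batch of independent draws from the whole population would give a count of the form $\mathrm{Poi}(ch(a+z))$. We want the gain $c$ to be as large as possible.

Put $\nu=hz$ and $\mu=cha$. The task is to turn $\mathrm{Poi}(\nu)$ into $\mathrm{Poi}(\mu+c\nu)$ without knowing $\nu$. Multiplying the input by $c$ already creates variance $c^2\nu$, so we should expect to need $\mu\ge c(c-1)\nu$. This condition turns out to be essentially sufficient.

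For $c>1$ and $\mu\ge0$, define signed measures $G_b$ and $H_y$ on the nonnegative integers by

$$\sum_yG_b(y)s^y=e^{\mu(s-1)}\big(1+c(s-1)\big)^b,\qquad \sum_bH_y(b)s^b=e^{-\mu(s-1)/c}\Big(1+\frac{s-1}{c}\Big)^y .$$

Each has total mass one. Averaging $G_b$ over $b\sim\mathrm{Poi}(\nu)$ gives exactly $\mathrm{Poi}(\mu+c\nu)$. Averaging $H_y$ over $y\sim\mathrm{Poi}(\mu+c\nu)$ gives exactly $\mathrm{Poi}(\nu)$. Let $\bar G$ and $\bar H$ be the Markov kernels obtained by deleting negative entries and renormalizing.

**Proposition 2.1 (Poisson amplifier).** *Let $d=c-1$, $\nu>0$, $\eta\in(0,1/2]$ and $\gamma=\eta^3\nu d/c$.*

*(i) If $\mu\ge(1+\eta)^2cd\nu$, then $\bar G$ maps $\mathrm{Poi}(\nu)$ to within $25e^{-\gamma/25}$ of $\mathrm{Poi}(\mu+c\nu)$.*

*(ii) If $\mu\le(1-\eta)^2cd\nu$, then $\bar H$ maps $\mathrm{Poi}(\mu+c\nu)$ to within $25e^{-\gamma/25}$ of $\mathrm{Poi}(\nu)$.*

The proof, in Appendix A.1, uses the fact that both kernels have the sign of the same Charlier polynomial. Because the error is exponentially small, it can be summed over many categories and many times.

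### 2.2 Conversion in both directions

When a fraction $r$ of the population is unseen, Proposition 2.1 permits $c\approx(a+z)/z\approx1/r$. Reinserting repeats yields $1/r$ outputs per input, so amplification yields about $1/r^2$. Integrating the first rate gives (1.1), and integrating the second gives $\tau(t)$.

For $\delta,\varepsilon\in(0,1/2]$ and a sufficiently large universal constant $C$, set

$$\Lambda:=C\delta^{-4}\log\frac{K}{\delta\varepsilon}.\tag{2.1}$$

**Theorem 2.1 (From WoR to i.i.d.).** *There is a converter from $X_1^N$ to $Y_1,Y_2,\dots$ with the following property. For every population, its run can be coupled with $Z_1,Z_2,\dots$ so that, with probability at least $1-\varepsilon$,*

*(i) $Y_n=Z_n$ for all $n$;*

*(ii) $n_t\ge(1-\delta)\tau(t)$ for every $t$ such that $N_{\min}(1-t/N)\ge\Lambda$.*

The proof is in Appendix A.2. The converter does not know $N_{\min}$, and part (i) holds even if some categories are rare or absent. The number $n_t$ depends on the data, which is harmless for a guarantee that holds at all sample sizes. The next statement follows immediately.

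**Corollary 2.1 (A correction for every CS).** *For any i.i.d. $(1-\alpha)$-CS, the sets $C_{n_t}(Y_1^{n_t})$ form a $(1-\alpha-\varepsilon)$-CS under WoR sampling. If the original sets are nested, then on the event of Theorem 2.1,*

$$C_{n_t}(Y_1^{n_t})\subseteq C_n(Z_1^n),\qquad n=\lceil(1-\delta)\tau(t)\rceil,$$

*at all times covered by (ii).*

This applies equally to an entropy, an odds ratio, a ranking or the solution of an optimization problem. For fixed positive category proportions and $t/N$ bounded away from one, $\delta$ can be of order $(\log(N/\varepsilon)/N)^{1/4}$.

Could a method designed specifically for WoR data gain more? For a given $k_*$, define the window

$$\mathcal W:=\{t\le N:\ k_*\min(t,N-t)/N\ge\Lambda\}.$$

**Theorem 2.2 (From i.i.d. to WoR).** *Suppose $\mathcal W$ is nonempty, with largest element $T$. There is a converter from $Z_1,Z_2,\dots$ to $X'_1,\dots,X'_T$ that, for each $t\in\mathcal W$, writes $X'_t$ after at most $(1+\delta)\tau(t)$ inputs. For every population with $N_{\min}\ge k_*$, the law of its output is within $\varepsilon$ of the law of $X_1^T$.*

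The proof is in Appendix A.3. Thus every WoR procedure on these populations has an i.i.d. counterpart that matches it throughout $\mathcal W$. Together, the two theorems determine the benefit of WoR sampling, including its leading constant, for all procedures at once.

### 2.3 Role of the smallest category

Some condition on the counts is unavoidable. Compare a population consisting entirely of category 1 with one that has a single object of category 2. Suppose a converter has error at most $\varepsilon$ on both. Suppose also that on the first it writes $n$ outputs by time $t$ with probability at least $1-\varepsilon$.

On the second population, the exceptional object is missed with probability $1-t/N$. Considering the event that the first $n$ outputs all equal 1 gives

$$(1-1/N)^n\ge1-t/N-3\varepsilon .$$

For small $\varepsilon$, the speed (1.1) is therefore the best that can be promised for all populations.

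At a fixed sampling fraction, Theorems 2.1 and 2.2 allow $\delta,\varepsilon\to0$ whenever $N_{\min}/\log K\to\infty$. This condition is sharp.

**Theorem 2.3 (Necessity of $\log K$).** *For every $q\in(0,1)$ and $B>0$, there is a $\delta>0$ such that the following holds for all large $K$. For some $N$, with $t=\lfloor qN\rfloor$, no Markov kernel maps $X_1^t$ to within $\delta$ of $Z_1^{\lfloor(1-\delta)\tau(t)\rfloor}$ for all populations with $N_{\min}\ge B\log K$. The same is true, possibly for another $N$, of kernels from $Z_1^{\lceil(1+\delta)\tau(t)\rceil}$ to $X_1^t$.*

The proof is in Appendix A.4.

## 3 Bounded real-valued populations

Now let $x_1^N\in[0,1]^N$ be arbitrary. All values may be distinct, and a converter cannot write a value it has never seen. It can, however, report an interval containing that value. We form temporary categories from the order statistics observed so far, which makes every category large automatically.

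In this section, $\Lambda$ is defined by (2.1) with $N$ in place of $K$.

**Theorem 3.1 (Conversion for real values).** *There is a converter that writes intervals $[L_n,U_n]$ with the following property. For every population in $[0,1]^N$, its run can be coupled with $Z_1,Z_2,\dots$ so that, with probability at least $1-\varepsilon$,*

*(i) $L_n\le Z_n\le U_n$ for all $n$;*

*(ii) for every $1\le t\le N-\Lambda$, we have $n_t\ge(1-\delta)\tau(t)$ and*

$$\sup_{v\in\mathbb R}\ \frac1{n_t}\sum_{n=1}^{n_t}\mathbf 1\{L_n\le v<U_n\}\le\frac{\Lambda}{N-t}.\tag{3.1}$$

The proof is in Appendix A.5. By (3.1), any two ways of choosing a point from each interval give empirical distribution functions within $\Lambda/(N-t)$ of each other. Together with (i), this gives the following corollary.

**Corollary 3.1.** *For any i.i.d. $(1-\alpha)$-CS, the sets*

$$\widetilde C_t:=\bigcup\big\{C_{n_t}(y_1^{n_t}):\ L_n\le y_n\le U_n\text{ for all }n\le n_t\big\}$$

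*form a $(1-\alpha-\varepsilon)$-CS under WoR sampling.*

*Suppose further that $C_n=\theta(\widehat F_n)\pm w_n$, where $\widehat F_n$ is the empirical distribution function, $w_n$ is nonincreasing, and $\theta$ is $1$-Lipschitz in Kolmogorov distance. Then, with probability at least $1-\varepsilon$, for all $1\le t\le N-\Lambda$ the set $\widetilde C_t$ lies in an interval of radius*

$$w_{\lceil(1-\delta)\tau(t)\rceil}+\frac{\Lambda}{N-t}.$$

For radii of order at least $n^{-1/2}$, the added term is negligible whenever $N-t\gg(N\Lambda)^{2/3}$. The same radius bound holds for bands around the entire distribution function. For example, the time-uniform bands of Howard and Ramdas [21] acquire the full correction simultaneously over all quantiles. If the endpoints of $C_n$ are monotone in the data, one only needs to run the method on the $L_n$ and on the $U_n$.

## 4 Sequential tests of arbitrary hypotheses

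Let $\mathcal P$ be the categorical populations with $N_{\min}\ge k_*$, and let $H_0\subseteq\mathcal P$ be any null hypothesis. A level-$\alpha$ sequential test is a possibly randomized rejection time that is finite with probability at most $\alpha$ under each member of $H_0$. Running a test on the output of either converter gives the following result.

**Corollary 4.1.** *For each level-$\alpha$ i.i.d. test $\sigma$, there is a level-$(\alpha+\varepsilon)$ WoR test $\sigma'$ with*

$$\Pr(\sigma'\le t)\ge\Pr\big(\sigma\le(1-\delta)\tau(t)\big)-\varepsilon .$$

*For each level-$\alpha$ WoR test $\sigma'$, there is a level-$(\alpha+\varepsilon)$ i.i.d. test $\sigma$ with*

$$\Pr\big(\sigma\le(1+\delta)\tau(t)\big)\ge\Pr(\sigma'\le t)-\varepsilon .$$

*Both inequalities hold for all populations in $\mathcal P$ and all $t\in\mathcal W$.*

The inverse of $\tau$ is $n\mapsto n/(1+n/N)$, the textbook rule for adjusting the sample size of a survey [22]. Corollary 4.1 extends that rule to data-dependent sample sizes and to arbitrary composite hypotheses. It transfers both procedures and lower bounds between the two sampling models on $\mathcal P$, population by population.

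## 5 Summary

The finite-population correction is usually a statement about the variance of an average. We showed that it describes the whole sequential experiment once all categories are large compared with $\log K$, and that this threshold cannot be lowered. Any i.i.d. CS can consequently be used under WoR sampling with finite-sample coverage and the full first-order gain. For real values, the price is a small uncertainty about the location of each simulated draw.

The results have limitations. The converters are randomized and add $\varepsilon$ to the error probability. The reverse conversion is proved only for categorical data. We have not optimized the constants or the power $\delta^{-4}$, so specialized methods such as [2, 5, 9] remain preferable for means of small populations.

## Appendix A Proofs of the main results

### A.1 Proof of Proposition 2.1

**Step 1: reduction to negative mass.** Let $G_b^-$ be the negative part of $G_b$. The positive part has mass at least one, so $\bar G_b\le G_b+G_b^-$ entrywise. The error in (i) is therefore at most $\mathbb E\|G_b^-\|_1$. Likewise, the error in (ii) is at most $\mathbb E\|H_y^-\|_1$.

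Increasing $\mu$ convolves $G_b$ with a Poisson law, which cannot increase its negative mass. For $\mu\le\mu'$, we have $H^{\mu}_y=\mathbb E H^{\mu'}_{y+W}$ with $W\sim\mathrm{Poi}(\mu'-\mu)$, and negative mass is convex. It thus suffices to treat equality in each hypothesis:

$$\mu=c\kappa^2\nu/d,\qquad \kappa=(1+\eta)d\ \text{ in (i)},\qquad \kappa=(1-\eta)d\ \text{ in (ii)}.$$

We may assume $\gamma\ge1$, since the claim is otherwise trivial.

**Step 2: locating the negative entries.** Put $m=\mu d/c=\kappa^2\nu$. Define the Charlier polynomials by $\sum_bQ_b(y)s^b/b!=e^{-ms}(1+s)^y$. Expanding the generating functions gives

$$G_b(y)=e^{-\mu}\frac{\mu^y}{y!}\Big(\frac c\mu\Big)^bQ_b(y),\qquad H_y(b)=e^{\mu/c}\Big(\frac dc\Big)^y\frac{Q_b(y)}{d^b\,b!}.$$

Differentiating gives $Q_0=1$, $Q_1=y-m$ and $Q_{j+1}=(y-j-m)Q_j-jmQ_{j-1}$.

Suppose $y\ge(1+\kappa)(b+\kappa\nu)$. Then $Q_1/Q_0\ge\kappa\nu$. If $Q_j/Q_{j-1}\ge\kappa\nu$ and $j\le b$, then

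$$Q_{j+1}/Q_j\ge y-m-(1+\kappa)j\ge\kappa\nu .$$

Hence $Q_b(y)>0$. Both kernels can therefore be negative only where

$$y<(1+\kappa)(b+\kappa\nu).\tag{A.1}$$

Set $u=\eta/(8c)$, and let $\langle\cdot\rangle$ denote the average over $\phi\in[-\pi,\pi]$. Since $1-\cos\phi\ge2\phi^2/\pi^2$, every $A>0$ satisfies

$$\big\langle e^{-A(1-\cos\phi)}\big\rangle\le\sqrt{\pi/(8A)}.\tag{A.2}$$

**Step 3: part (i).** Apply Cauchy's coefficient bound on the circle $s=e^{-u+i\phi}$, and sum a geometric series over (A.1):

$$\mathbb E\|G_b^-\|_1\le\frac2u\Big\langle\mathbb E\Big[e^{u(1+\kappa)(b+\kappa\nu)}\,|e^{\mu(s-1)}|\,|cs-d|^b\Big]\Big\rangle .$$

Let $w=ce^{-u}-d\ge1-\eta/8$. Then $|cs-d|\le w+cde^{-u}(1-\cos\phi)/w$. The expectation is consequently at most $\exp\{\nu\Phi(u)-A(1-\cos\phi)\}$, where

$$\Phi(v)=\kappa(1+\kappa)v-\frac{c\kappa^2}{d}(1-e^{-v})+e^{(1+\kappa)v}(ce^{-v}-d)-1,$$

$$A=e^{-u}cd\nu\big[(1+\eta)^2-e^{(1+\kappa)u}/w\big].$$

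Since $(1+\kappa)u\le\eta/4$, we have $e^{(1+\kappa)u}/w\le1+\eta$, and so $A\ge\eta cd\nu/2$. Also $\Phi(0)=0$ and

$$\Phi'(v)=\big(\kappa-de^{(1+\kappa)v}\big)\Big(1+\kappa-\frac{c\kappa}{d}e^{-v}\Big).$$

For $0\le v\le u$, the first factor is at least $d\eta/2$. The second is at most $-\eta+c(1+\eta)v\le-3\eta/4$. Thus $\nu\Phi(u)\le-3\gamma/64$. By (A.2), the error is at most $15\gamma^{-1/2}e^{-3\gamma/64}$.

**Step 4: part (ii).** Write $R_v=e^{(1+\kappa)v}$ and $R=R_u$. Here $c/2\le1+\kappa\le c$, so $\eta/16\le\log R\le\eta/8$. Use the circle $s=Re^{i\phi}$ and sum over $b>y/(1+\kappa)-\kappa\nu$:

$$\mathbb E\|H_y^-\|_1\le\frac{32}\eta\Big\langle\mathbb E\Big[e^{-uy+\kappa(1+\kappa)\nu u}\,|e^{-\mu(s-1)/c}|\,\big(|d+s|/c\big)^y\Big]\Big\rangle .$$

We have $|d+s|\le d+R-dR(1-\cos\phi)/(d+R)$. The expectation is therefore at most $\exp\{\nu\Psi(u)-A'(1-\cos\phi)\}$, where

$$\Psi(v)=\kappa(1+\kappa)v-\frac{\kappa^2}d(R_v-1)+\Big(1+\frac{\kappa^2}d\Big)\big(e^{-v}(d+R_v)-c\big),$$

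$$A'=R\nu d\Big[\big(1+(1-\eta)^2d\big)\frac{e^{-u}}{d+R}-(1-\eta)^2\Big].$$

Since $e^{-u}/(d+R)\ge(1-\eta/(2c))/c$, the bracket is at least $(1-(1-\eta)^2-\eta/2)/c\ge\eta/c$. Hence $A'\ge\eta\nu d/c$. Also $\Psi(0)=0$ and

$$\Psi'(v)=(d-\kappa R_v)\Big(\frac{\kappa(1+\kappa)}d-\Big(1+\frac{\kappa^2}d\Big)e^{-v}\Big).$$

For $0\le v\le u$, the first factor is at least $d\eta/2$, and the second is at most $-\eta+cv\le-3\eta/4$. By (A.2), the error is at most $21\gamma^{-1/2}e^{-3\gamma/64}$. ∎

### A.2 Proof of Theorem 2.1

Here and in Appendices A.3 and A.5, assume $\delta\le1/16$. We prove the conclusions with constant multiples of $\delta$ and $\Lambda$. Rescaling $\delta$ and enlarging the constant in (2.1) then gives the stated versions. All tail estimates for binomial and Poisson variables are the standard multiplicative Chernoff bounds.

**Step 1: continuous time.** The converter sorts $N$ independent standard exponential variables, and uses the $t$-th smallest as the first arrival time of $X_t$. After its first arrival, each object arrives again according to an independent unit-rate Poisson process.

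Because the reading order is uniform, the $N$ objects have independent unit-rate Poisson arrival processes. The converter can generate all arrivals up to time $s$ once it has read the objects that first arrive by time $s$.

**Step 2: stages.** Given $\rho_0>0$, define

$$\rho_j=\rho_0(1+\delta)^j,\qquad s_j=\log(1+\rho_j),\qquad r_j=\frac1{1+\rho_j},\qquad q_j=1-r_j .$$

Stage $j$ is the time interval $(s_j,s_{j+1}]$. Its length $h_j=\log(1+\delta q_j)$ lies in $[(1-\delta)\delta q_j,\ \delta q_j]$. Each object is seen by time $s_j$ with probability $q_j$, independently of the others. Let $D_j$ be the number seen.

Consider a set of $k$ objects, of which $a$ are seen and $z$ unseen at time $s_j$. Call it *balanced* if $|a-kq_j|\le\delta kq_j/3$ and $|z-kr_j|\le\delta kr_j/3$. A fixed set is unbalanced with probability at most

$$4\exp(-\delta^2kq_jr_j/27).\tag{A.3}$$

A balanced set satisfies

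$$\rho_j/(1+\delta)\le a/z\le(1+\delta)\rho_j,\qquad z\ge kr_j/2.\tag{A.4}$$

Disjoint unions of balanced sets are balanced. If the whole population is balanced, then $\tau(D_j)$ is within a factor $1+\delta$ of $N\rho_j$.

When $q_j\ge4\delta$, we have $r_j\ge(1+4\delta^2)r_{j+1}$. Comparison with geometric series gives, for $\beta\ge1$ and $r>0$,

$$\sum_{j:\ q_j\ge4\delta,\ r_j\ge r}e^{-\beta r_j/r}\le\delta^{-2}e^{-\beta},\qquad \sum_{j\ge0}e^{-\beta\rho_j/\rho_0}\le2\delta^{-1}e^{-\beta}.\tag{A.5}$$

**Step 3: the converter.** Choose $\rho_0$ so that $q_0=4\delta$. Until time $s_0$, write the category of each arrival as it occurs.

Call stage $j$ *amplified* if every category has at least $2\Lambda\rho_j$ seen members at time $s_j$. In any other stage, write the categories of all arrivals. In an amplified stage, set

$$\eta_j=\delta/q_j\in[\delta,1/4],\qquad d_j=\rho_j/(1+\eta_j)^3,\qquad c_j=1+d_j .$$

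For each category, count the arrivals during the stage of its previously unseen members, including repeats. Given the past, these counts are independent with laws $\mathrm{Poi}(h_jz)$. Apply $\bar G$ to each count, with $c=c_j$ and $\mu=c_jh_ja$. Write that many copies of each category, in uniformly random order.

For a balanced category of size $k$, (A.4) gives $a/(d_jz)\ge(1+\eta_j)^2$. This is the hypothesis of Proposition 2.1(i). Since $d_j/c_j\ge q_j/2$,

$$\gamma\ge\frac{\delta^3}{q_j^3}\cdot\frac{\delta q_j}2\cdot\frac{kr_j}2\cdot\frac{q_j}2\ge\frac{\delta^4kr_j}8 .$$

Conditionally on the past, the distance from the output count to $\mathrm{Poi}(c_jh_jk)$ is thus at most

$$25\exp(-\delta^4kr_j/200).\tag{A.6}$$

Moreover, $c_j\ge(1-3\delta)(1+\rho_j)$. It follows that

$$c_jh_j\ge(1-4\delta)(\rho_{j+1}-\rho_j),\qquad s_0\ge q_0=(1-4\delta)\rho_0.\tag{A.7}$$

**Step 4: validity.** We construct ideal output blocks alongside the real ones. Outside amplified stages, they are identical. In an amplified stage, use fresh randomness to couple the real counts maximally, given the past, with independent $\mathrm{Poi}(c_jh_jN_i)$ counts, $1\le i\le K$. Order the ideal block uniformly, using the same order as the real block when all counts agree.

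Condition on all earlier arrivals and all earlier blocks of both kinds. The next ideal block has Poisson length, and given its length its entries are i.i.d. with law $P$. The concatenation of the ideal blocks is therefore an i.i.d. sequence, which we take as $Z$.

Consider first the stages with $N_{\min}r_j\ge\Lambda$. By (A.3), (A.5) and (A.6), the probability that some category is unbalanced or some block disagrees in these stages is at most

$$29K\delta^{-2}e^{-\delta^4\Lambda/200}.$$

In any other stage, the smallest category has fewer than $\Lambda\rho_j$ seen members in expectation. That stage is amplified with probability at most $e^{-\Lambda\rho_j/3}$. By (A.5), these probabilities sum to at most $2\delta^{-1}e^{-\delta\Lambda}$. The two bounds total at most $\varepsilon/2$, which proves (i).

**Step 5: speed.** Consider times $t$ with $N_{\min}(1-t/N)\ge8\Lambda$, assuming there are any. Let $J$ be the last index with $N_{\min}r_J\ge4\Lambda$.

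Each ideal block has conditional mean length at least $2\delta^2N$. It falls below $1-\delta$ times its mean with probability at most $e^{-\delta^4N}\le e^{-\delta^4N_{\min}r_j}$. By (A.5), with probability at least $1-\varepsilon/2$ this happens neither to the initial block nor in any stage $j\le J$.

Work on this event and that of Step 4. For $j\le J$, all categories are balanced, so stage $j$ is amplified. By (A.7), at least $(1-5\delta)N\rho_j$ outputs have been written by time $s_j$.

Maximality of $J$ and balance give $N_{\min}(1-D_J/N)<8\Lambda$, so $t<D_J$. If $D_j\le t<D_{j+1}$, then

$$\tau(t)\le\tau(D_{j+1})\le(1+\delta)^2N\rho_j,$$

and hence $n_t\ge(1-7\delta)\tau(t)$. If $t<D_0\le5\delta N$, then $n_t\ge t\ge(1-5\delta)\tau(t)$. ∎

### A.3 Proof of Theorem 2.2

**Step 1: removing repeats.** We first show that there is a universal constant $B_0$ with the following property.

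*For $0<h\le\delta$ and $z_0>0$, there is a Markov kernel that maps $\mathrm{Poi}((1+B_0\delta)hz)$ to within $2e^{-\delta hz/3}$ of $\mathrm{Bin}(z,1-e^{-h})$, for every integer $z\in[z_0,2z_0]$.*

We use a theorem of Nacu and Peres [23]. If $f$ is real analytic on a closed interval in $(0,1)$ and takes values in $(0,1)$, then an $f(p)$-coin can be simulated exactly from independent $p$-coins. The number of tosses has exponential tails, uniformly over $p$ in that interval.

Apply this to $f(p)=1/(2\log(1/p))$ on $[e^{-2},e^{-1}]$. There are then universal constants $\vartheta,M>0$ such that the number $V$ of tosses satisfies $\mathbb Ee^{\vartheta V}\le M$.

Scatter the input count uniformly on $[0,(1+B_0\delta)h]$, obtaining a Poisson process of rate $z$. Treat its points in $[0,h]$ as proposals. When $b$ proposals have been accepted, reject the next with probability $b/z$. Acceptances then occur at rate $z-b$, so their total is $\mathrm{Bin}(z,1-e^{-h})$.

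To implement the rejection, divide the remaining time into slots of length $1/z_0$. Each is empty with probability $p=e^{-z/z_0}$, and $f(p)=z_0/(2z)$. With probability $2b/z_0$, simulate an $f(p)$-coin from fresh slots, and reject if it succeeds. Otherwise accept. Give up if there are more than $4hz_0$ proposals or the slots run out.

The first failure has probability at most $e^{-hz/3}$. Before it occurs, $2b/z_0\le8h<1$. The total number $S$ of slots requested therefore satisfies

$$\mathbb Ee^{\vartheta S}\le(1+8hM)^{4hz_0}\le e^{32M\delta hz_0}.$$

With $B_0=(32M+2)/\vartheta$, Markov's inequality gives $\Pr(S>B_0\delta hz_0)\le e^{-\delta hz}$. This proves the claim.

**Step 2: the converter.** Since $\mathcal W$ is nonempty, $k_*\ge2\Lambda$. Use the stages of Appendix A.2 with $\rho_0=\delta\Lambda/k_*\le\delta/2$. Let $J$ be the first index with $k_*r_J\le\Lambda/2$, so that $k_*r_J\ge\Lambda/4$.

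We simulate the numbers of first arrivals in each category during $[0,s_0]$ and during stages $0,\dots,J-1$. Each batch is written in uniformly random order. If the counts have the correct joint law, the result is an initial segment of a WoR sample.

Attach the inputs to the points of a Poisson process of rate $N$. A fresh stretch of length $\lambda$ then supplies independent $\mathrm{Poi}(\lambda N_i)$ counts.

For the initial batch, use a stretch of length $\delta\rho_0$ to form an unbiased estimate $\widehat k$ of each category size $k$. If $|\widehat k-k|\le k/4$, then $z_0=3\widehat k/4$ satisfies $k\in[z_0,2z_0]$. Apply Step 1 to a fresh stretch, with $h=s_0$ and $z=k$. The total error for this batch is at most $CKe^{-\delta^2\Lambda/C}$.

In stage $j$, set

$$\bar q=\max(q_j,4\delta),\quad \eta=\frac{\delta}{\bar q},\quad d=\frac{\bar q}{(1-\bar q)(1-\eta)^3},\quad c=1+d,\quad h'=(1+B_0\delta)h_j .$$

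Read a stretch of length $ch'$. Consider a category with $a$ members already written and $z$ remaining. Apply $\bar H$ to its count, with $\mu=ch'a$, to approximate $\mathrm{Poi}(h'z)$. Then apply Step 1 with $h=h_j$ and $z_0=3a/(4\rho_j)$. Whenever $z_0=0$, use an arbitrary count instead.

**Step 3: accuracy.** Couple these counts, stage by stage, with true first-arrival counts. Suppose the two processes have agreed so far and the category, of size $k$, is balanced. By (A.4), $z\in[z_0,2z_0]$ and $a/z\le(1-\eta)^2d$. Since $d/c\ge\bar q$, Proposition 2.1(ii) applies with

$$\gamma\ge\frac{\delta^4kq_jr_j}{4\bar q^{\,2}}.$$

Add its error to those of Step 1 and (A.3), and sum over categories. The total for stage $j$ is at most

$$CKe^{-\delta^2k_*\rho_j/C}\ \text{ if }q_j<4\delta,\qquad CKe^{-\delta^4k_*r_j/C}\ \text{ if }q_j\ge4\delta .$$

By (A.5) and (2.1), with probability at least $1-\varepsilon/2$ all batches agree and all categories are balanced at $s_0,\dots,s_J$.

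**Step 4: speed.** We have $c\le(1+C\delta)(1+\rho_j)$, so $ch'\le(1+C\delta)(\rho_{j+1}-\rho_j)$. Reaching $s_j$ therefore uses a total stretch of length at most $(1+C\delta)\rho_j$. After enlarging $C$, the number of inputs used exceeds $(1+C\delta)N\rho_j$ with probability at most $e^{-\delta^2N\rho_j/3}$. By (A.5), these probabilities sum to at most $\varepsilon/2$.

On the remaining event, balance gives $D_0<\Lambda N/k_*$ and $N-D_J<\Lambda N/k_*$. Each $t\in\mathcal W$ thus satisfies $D_j<t\le D_{j+1}$ for some $j<J$. The number of inputs needed to write $X'_t$ is at most

$$(1+C\delta)N\rho_{j+1}\le(1+C\delta)(1+\delta)^2\tau(t).$$

If a deadline would be missed, write arbitrary symbols. This affects only the exceptional event. ∎

### A.4 Proof of Theorem 2.3

**Step 1: two rate functions.** Put $\rho=q/(1-q)$, and let $\mathrm{kl}$ be binary relative entropy. Define

$$f(\xi)=\mathrm{kl}\big(q(1+\xi)\,\|\,q\big),\qquad g(\xi)=\rho\big((1+\xi)\log(1+\xi)-\xi\big).$$

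Both functions and their first derivatives vanish at zero, and

$$f''(\xi)=\frac{\rho}{(1+\xi)(1-\rho\xi)},\qquad g''(\xi)=\frac\rho{1+\xi}.$$

Thus $f<g$ on $(-1,0)$ and $f>g$ on $(0,1/\rho)$.

For a sufficiently large $B'\ge3B$, the equation $(f+g)/2=1/B'$ has solutions $\xi_-\in(-1/2,0)$ and $\xi_+\in(0,1/\rho)$. They satisfy

$$B'f(\xi_-)<1<B'g(\xi_-),\qquad B'g(\xi_+)<1<B'f(\xi_+).\tag{A.8}$$

**Step 2: finding an exceptional category.** Let $k=\lceil B'\log K\rceil$, and fix $\xi\in\{\xi_-,\xi_+\}$. Give a uniformly chosen category size $\lfloor(1+\xi)k\rfloor$, and all others size $k$. These $K$ populations have the same size $N$, and satisfy $N_{\min}\ge B\log K$ for large $K$. The task is to identify the exceptional category.

Suppose we observe independent $\mathrm{Bin}(N_i,q)$ counts or independent $\mathrm{Poi}(\rho N_i)$ counts. Let $I=f(\xi)$ in the first case and $I=g(\xi)$ in the second.

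If $B'I>1$, place a threshold between the ordinary and exceptional means, at a small fixed relative distance from the latter. Chernoff's bound and a union bound show that identification succeeds with probability tending to one.

If $B'I<1$, compare each joint law with the product law in which all sizes are $k$. This bounds the mutual information by the relative entropy of one exceptional count with respect to an ordinary one, which is at most $kI+o(k)$. For Poisson counts this is a direct calculation. For binomial counts we need it only when $\xi<0$, where it follows from

$$-\log\Pr(\mathrm{Bin}(k,q)=b)\le k\,\mathrm{kl}(b/k\,\|\,q)+\log(k+1)$$

and the law of large numbers. By Fano's inequality, every rule succeeds with probability at most $B'I+o(1)$, which is bounded away from one.

**Step 3: fixed sample sizes.** Choose $\beta>0$ so small that (A.8) persists when the sampling rates $q$ and $\rho$ are separately replaced by $q\pm\beta$ and $(1\pm\beta)\rho$.

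Up to error $o(1)$, random subsampling produces $X_1^t$ from binomial counts at rate $q+\beta$, and produces binomial counts at rate $q-\beta$ from $X_1^t$. For $\delta<\beta/2$, the same relations hold between $(1\pm\delta)\tau(t)$ independent draws and Poisson counts at rates $(1\pm\beta)\rho$.

At $\xi_-$, identification therefore succeeds with probability tending to one from $(1-\delta)\tau(t)$ independent draws, but with probability bounded away from one from $X_1^t$. At $\xi_+$, the roles are reversed, with $(1+\delta)\tau(t)$ independent draws. Taking $\delta$ smaller than both gaps rules out the two kernels. ∎

### A.5 Proof of Theorem 3.1

**Step 1: the converter.** Break ties by attaching an independent uniform tag to each object when it is read. Equivalently, attach the tags in advance. We condition on them, so the objects have fixed distinct ranks.

Use the stages and gains of Appendix A.2, with $q_0=4\delta$, and put $m_j=\lceil\Lambda\rho_j\rceil$. Amplify stage $j$ if $Nr_j\ge4\Lambda$ and $D_j\ge m_j$. Outside amplified stages, write each arriving value as a one-point interval.

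At the start of an amplified stage, cut the ordered set of value-tag pairs at every $m_j$-th seen object, merging the remainder into the last cell. Each cell contains between $m_j$ and $2m_j$ seen objects. Apply the amplifier to these cells as if they were categories. For each copy of a cell in the output, write the interval between the values of its two cuts, using $0$ and $1$ at the extremes.

**Step 2: all cells are balanced.** At most $1+\delta^{-2}\log N$ stages satisfy $Nr_j\ge4\Lambda$, and there are at most $N^2$ intervals of consecutive ranks. By (A.3), with probability at least $1-\varepsilon/3$, in each such stage every rank interval of size at least $\Lambda/(2r_j)$ is balanced. In particular, the whole population is balanced, so all these stages are amplified.

On this event, a rank interval of size $\lceil\Lambda/(2r_j)\rceil$ contains fewer than $\Lambda\rho_j$ seen objects. No cell fits inside such an interval. Every cell is therefore balanced, and its size $k$ satisfies

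$$\frac{\Lambda}{2r_j}\le k\le\frac{5\Lambda}{r_j}.\tag{A.9}$$

**Step 3: validity and speed.** The cells are determined before their stage begins, so (A.6) applies conditionally on the past. Couple the output counts with ideal Poisson counts as before. By (A.9) and a union bound, disagreement adds at most $\varepsilon/3$ to the failure probability.

Replace each ideal cell label by the value of an independent uniform member of that cell. Given the past and its length, each resulting block is i.i.d. with law $P$. The concatenation of these blocks is the required sequence $Z$, which proves (i).

Chernoff's bound and another union bound give two further properties, except with probability $\varepsilon/3$. The initial block and every amplified block have at least $1-\delta$ times their conditional mean lengths. Also, every ideal cell count is at most twice its conditional mean. The calculation in Step 5 of Appendix A.2, with $N$ in place of $N_{\min}$, now gives $n_t\ge(1-7\delta)\tau(t)$ whenever $N-t\ge8\Lambda$.

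**Step 4: resolution.** By Step 3 and (A.9), each cell occupies at most a fraction $3k/N\le15\Lambda/(Nr_j)$ of its block. For any $v$, at most one cell in that block has endpoints satisfying $L\le v<U$.

If the block has been written after $t$ inputs, then $N-t\le N-D_j\le2Nr_j$. Thus at most a fraction $30\Lambda/(N-t)$ of each amplified block contributes to (3.1). One-point intervals contribute nothing. Averaging over the blocks completes the proof. ∎
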